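\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[shortlabels]{enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\Nd}{\mathrm{Nd}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\bf A Markov characterization of graphical multi-fidelity models, with application to learning the graph from one realization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graphical multi-fidelity emulators connect simulators by a directed acyclic graph (DAG), and write each simulator as a random function, or link, of the input and of its parents' outputs. Both this form and the graph are usually postulated. We study when they follow from conditional independence, and when the graph can be learned. First, on a continuous input domain, and provided parent outputs have positive densities, three properties are equivalent up to null sets of designs: a multi-point Markov property, exact recursive prediction on nested designs, and a representation by independent links. No Gaussian assumption is needed. Second, for square-integrable models with mean-square continuous, nondegenerate Gaussian process links, we find all DAGs on which the Markov property holds. The graph is determined, without a faithfulness assumption, unless some edge is linear with separable covariance. Third, we consider noise-free runs of all simulators from a single realization on a bounded domain. The graph can be learned in every input dimension $d$ for deep models with squared-exponential kernels, or with Mat\'ern kernels of known non-integer smoothness above one. For the linear model with constant coefficients and Mat\'ern kernels of common known smoothness, there is exactly one obstruction: an edge that is the only directed path between its endpoints, and whose two kernels have proportional length-scales ($d\le3$) or equal length-scales ($d\ge4$).
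\end{abstract}

\section{Introduction}

An expensive computer simulator often comes with cheaper approximations, and \textit{multi-fidelity emulation} uses runs of all of them to predict the expensive one. The standard model is the linear autoregression of Kennedy and O'Hagan (2000), which places a Gaussian process (GP) prior on each discrepancy. It was derived from a Markov property of covariances (O'Hagan, 1998). Le Gratiet and Garnier (2014) showed that, on nested designs, its posterior can be computed one level at a time. Perdikaris et al.\ (2017) and Heo and Sung (2025) kept this recursion but made the dependence between levels nonlinear.

Many families of simulators cannot be ranked. For these, Ji et al.\ (2024) introduced the Graphical Multi-fidelity Gaussian Process (GMGP) and its deep version, the d-GMGP, in which the simulators are the nodes of a directed acyclic graph (DAG). For in-trees, they showed that the GMGP has two Markov properties and an exact recursion. Perlino et al.\ (2026) have since developed prior theory and variational inference for deep GPs on a given DAG.

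The graph in these models is supplied by the scientist, and Ji et al.\ (2024) leave its estimation as an open direction. There are two difficulties. Different DAGs can describe the same distribution, as they do for ordinary Gaussian Bayesian networks. Moreover, deterministic simulators provide no replicates. However many runs are made, the data come from \textit{one} realization of a random field on a bounded domain, and this need not reveal the law of the field.

We address both difficulties, after first showing where the form of the model comes from.
\begin{itemize}
\item \textit{The model.} Suppose that the inputs vary continuously and that parent outputs have positive densities. Then the multi-point Markov property, and equally the exactness of the recursion, forces each simulator to be an independent random function of the input and its parents (Theorem \ref{thm:rep}). This is a nonlinear, distribution-free counterpart of the Kennedy--O'Hagan derivation.
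\item \textit{The graph.} For a d-GMGP with arbitrary continuous means and nondegenerate continuous kernels, and with finite second moments, we list all DAGs on which the Markov property holds (Theorem \ref{thm:uniq}). Only a linear edge with separable covariance can be reversed, even if the competing model is allowed non-Gaussian links.
\item \textit{Learning.} With noise-free runs of all simulators, one realization determines the graph in two standard parametric deep models. For the linear Mat\'ern model with common smoothness we give a necessary and sufficient condition, which changes at $d=4$ (Theorem \ref{thm:learn}). An explicit algorithm handles unknown smooth links with almost everywhere nonzero slopes, when adjacent Mat\'ern discrepancies have different anisotropies and a known non-integer smoothness above one (Theorem \ref{thm:alg}).
\end{itemize}

Several ideas come from outside the emulation literature. The closest work to Theorem \ref{thm:rep} is the causal de Finetti theorem of Guo et al.\ (2023) for exchangeable discrete variables; see also Barrett and Leifer (2009). We borrow their use of de Finetti's theorem. Our fields are real-valued and not exchangeable, and we must also show that the links carry no observation noise. Xu et al.\ (2023) note that consistent transition kernels, given at all arguments, are the marginals of a random function. The Markov property does not supply such kernels, since it never compares two parent values at the same input.

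Guo et al.\ (2023) also use conditional independences across observations to orient edges. Theorem \ref{thm:uniq} determines exactly when these succeed for GP links, with no assumption that the law is faithful to the graph. Its formulation by edge reversals follows Chickering (1995). Distinct kernels are known to identify mixtures of random fields from their law or on growing domains (Bachoc et al., 2020; H\"alv\"a et al., 2024). The role of dimension four for a single Mat\'ern field is due to Zhang (2004), Anderes (2010) and Bolin and Kirchner (2023).

Section 2 sets out the models and gives a motivating example. Section 3 states the representation and uniqueness theorems, Section 4 treats learning, and Section 5 concludes. All proofs are in the supplementary material that follows the references.

\section{Background \& Motivation}

\subsection{Graphical multi-fidelity models}

Let $\Omega\subset\R^d$ be bounded, open and convex. Let $\G$ be a DAG on $V=\{1,\dots,T\}$, and let $Z_t(x)$ be the output of simulator $t$ at $x\in\Omega$. We write $\Pa(t)$ for the parents of $t$, and $\Nd(t)$ for the nodes other than $t$ and its descendants. A \textit{sink} is a node without children. For $A\subseteq V$ and a finite design $\D\subset\Omega$, the vector $Z_A(\D)$ collects the outputs of the simulators in $A$ on $\D$. Random fields are taken to be jointly measurable.

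The models of interest have the form
\begin{equation}\label{eq:model}
Z_t(x)=g_t\big(x,Z_{\Pa(t)}(x)\big),\qquad t\in V,
\end{equation}
where the \textit{links} $g_t:\Omega\times\R^{\Pa(t)}\to\R$ are mutually independent random functions. We call \eqref{eq:model} a \textit{d-GMGP} if every link is a GP. The linear GMGP is the special case
\begin{equation}\label{eq:linear}
Z_t(x)=\sum_{s\in\Pa(t)}\rho_{st}Z_s(x)+\delta_t(x),
\end{equation}
with independent GPs $\delta_t$. A \textit{Mat\'ern field} with parameters $(\nu,\sigma,\Lambda)$ is a centered stationary GP with covariance $\sigma^2M_\nu(\sqrt{h^\top\Lambda h})$ at lag $h$. Here $M_\nu(r)=2^{1-\nu}r^\nu K_\nu(r)/\Gamma(\nu)$, and $\Lambda$ is the positive definite matrix of inverse squared length-scales. We use continuous versions of such fields.

\subsection{The Markov property and the recursion}\label{sec:markov}

Now let $Z$ be any random field with values in $\R^T$. Below, ``almost every'' refers to Lebesgue measure on the positions of the distinct design points, for each number of points and each assignment of them to the designs involved. Consider three properties.

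\begin{description}
\item[(M)] \textit{Markov property.} For every $t$ and almost all finite designs $\D,\D'$,
\[
Z_t(\D)\ \perp\ Z_{\Nd(t)}(\D\cup\D')\ \big|\ Z_{\Pa(t)}(\D).
\]
\item[(R)] \textit{Exact recursion.} Take nested training designs, so that $\D_t\subseteq\D_s$ for $s\in\Pa(t)$, and a disjoint test set $\D^*$. Empty designs are allowed. For almost all such designs, the posterior of $Z(\D^*)$ given all training data is obtained by sampling, in topological order, from suitable versions of
\begin{equation}\label{eq:rec}
\big[\,Z_t(\D^*)\ \big|\ Z_t(\D_t),\ Z_{\Pa(t)}(\D_t\cup\D^*)\,\big].
\end{equation}
\item[(L)] \textit{Independent links.} There are links for which the solution of \eqref{eq:model} has the same law as $Z$ on almost every finite design.
\end{description}

When $\D$ is a single point, (M) contains the two Markov properties in Proposition 1 of Ji et al.\ (2024). Those two are weaker than (M) outside jointly Gaussian models. For example, let $Z_1$ be a Mat\'ern field, and given $Z_1$ let $Z_2$ be a unit-variance Mat\'ern field whose length-scale depends on the sign of $\int_\Omega Z_1$. Each single value $Z_2(x)$ is independent of $Z_1$, yet (M) fails on $1\to2$ for two-point designs.

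One might expect (M) to imply (L) for formal reasons, as it does for Bayesian networks. This is false. Consider $1\to2$ with only two possible inputs. Let the low-fidelity outputs $\xi_1,\xi_2$ be independent standard normals. Given these, let the high-fidelity outputs $\eta_1,\eta_2$ be jointly normal with zero means and unit variances. Their correlation is $-0.9$ if both $\xi_i$ are negative, and $0.9$ otherwise. Each $\eta_i$ is independent of $(\xi_1,\xi_2)$, so (M) holds.

Suppose that $\eta_i=g(i,\xi_i)$ with $g$ independent of $(\xi_1,\xi_2)$. Put $A_\pm=\E[\eta_1\mid g,\pm\xi_1>0]$ and $B_\pm=\E[\eta_2\mid g,\pm\xi_2>0]$. These functions of $g$ have $L^2$ norm at most one. Hence
\[
3.6=\E\big[A_+(B_++B_-)+A_-(B_+-B_-)\big]\le\|B_++B_-\|_2+\|B_+-B_-\|_2\le2\sqrt2,
\]
a contradiction. This is the Bell inequality of Clauser et al.\ (1969) in the form of Tsirelson (1980), and the example adapts that of Popescu and Rohrlich (1994). In their language, (M) is a no-signalling condition and (L) is a local hidden variable model.

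The example transfers to $\Omega$. Take nonzero smooth functions $\phi_1,\phi_2$ with disjoint supports, and set $Z_1=\xi_1\phi_1+\xi_2\phi_2$ and $Z_2=\eta_1\phi_1+\eta_2\phi_2$. These simulators are smooth and conditionally Gaussian. They satisfy (M) but not (L).

\section{The Markov characterization}

\subsection{Representation: the form of the model}

In the last example, $Z_1$ has only two degrees of freedom. Excluding such degeneracy removes the obstruction.

\begin{thm}\label{thm:rep}
Let $\G$ be any DAG. Suppose that, for every non-source node $t$ and almost every finite $\D\subset\Omega$, the vector $Z_{\Pa(t)}(\D)$ has an almost everywhere positive density. Then \textup{(M)}, \textup{(R)} and \textup{(L)} are equivalent. When they hold:
\begin{enumerate}[(a)]
\item the joint law of $g_t(u_1),\dots,g_t(u_n)$ is determined for almost all $u_1,\dots,u_n$;
\item if $[Z_t(\D)\mid Z_{\Pa(t)}(\D)]$ is Gaussian for almost every $\D$, then $g_t$ can be taken to be a GP.
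\end{enumerate}
\end{thm}

Thus, among models with positive densities, there is no recursive multi-fidelity model more general than \eqref{eq:model}, and the d-GMGP is the only conditionally Gaussian one. The two versions of the example show that neither the continuous domain nor the density assumption can be dropped.

The intuition is as follows. A link must give an answer for several parent values at once, whereas one input presents only one parent value. On a continuum, nearby inputs can present all the other values, and (M) makes the answers compatible.

\subsection{Uniqueness: which edges can be reversed}

Call a d-GMGP \textit{regular} if:
\begin{enumerate}[(i)]
\item each link has a continuous mean $m_t$ and a continuous kernel $k_t$;
\item $k_t$ gives a nonsingular matrix at any finite set of points with distinct $x$-components;
\item $\E Z_t(x)^2<\infty$ for all $t$ and $x$.
\end{enumerate}
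Its \textit{graph} has the edge $s\to t$ exactly when $(m_t,k_t)$ depends on the output of $s$.

Consider an edge $s\to t$. Let $z$ denote the output of $s$, and let $a=(x,w)$, where $w$ lists the outputs of the remaining parents of $s$ and $t$. Call the edge \textit{reversible} if it is the only directed path from $s$ to $t$, and
\begin{equation}\label{eq:sep}
\begin{gathered}
g_t(a,z)=\rho(a)z+\delta(a),\\
\rho(a)\rho(a')\Cov\{g_s(a),g_s(a')\}=\kappa\Cov\{\delta(a),\delta(a')\}
\end{gathered}
\end{equation}
for a continuous nonrandom function $\rho$, a GP $\delta$ and a constant $\kappa>0$. In words, the edge is linear, and the inherited signal and the discrepancy have proportional covariances. Given the earlier simulators, the pair $(\rho Z_s,Z_t)$ then has a separable covariance. Note that \eqref{eq:sep} forces $\rho\neq0$ everywhere. \textit{Reversing} the edge means replacing the two links by
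\begin{equation}\label{eq:swap}
\tilde g_t(a)=\rho(a)g_s(a)+\delta(a),\qquad
\tilde g_s(a,y)=g_s(a)+\frac{\kappa\,\{y-\tilde g_t(a)\}}{(1+\kappa)\rho(a)},
\end{equation}
where $y$ is the output of $t$. This may also change the other parents of $s$ and $t$.

\begin{thm}\label{thm:uniq}
Let $Z$ be a regular d-GMGP with graph $\G$.
\begin{enumerate}[(a)]
\item Reversing a reversible edge gives a regular d-GMGP with the same law.
\item $Z$ satisfies \textup{(M)} on a DAG $\G'$ if and only if a finite, possibly empty, sequence of such reversals gives a model whose graph is contained in $\G'$.
\item If $\G$ has no reversible edge, then $Z$ satisfies \textup{(M)} exactly on the DAGs that contain $\G$, and every regular d-GMGP with the same law has graph $\G$.
\end{enumerate}
\end{thm}

An edge is therefore irreversible if the mean of the link is nonlinear in the parent, or if its kernel depends on the parent. In the linear model \eqref{eq:linear}, it is irreversible if $\delta_s$ and $\delta_t$ have different correlation functions.

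Theorems \ref{thm:rep} and \ref{thm:uniq} also give a precise form to the warning of Ji et al.\ (2024) against artificial rankings. Suppose the true model is a regular d-GMGP with no reversible edge. On a chain that does not contain its graph, no choice of links, Gaussian or otherwise, reproduces its law.

\section{Learning the graph}

\subsection{Learning given a parametric family}

Suppose that all simulators are run, without noise, at distinct inputs $x_1,x_2,\dots$ that are dense in $\Omega$. A nested design on a rooted DAG supplies such runs whenever its highest-fidelity design becomes dense. We consider three families.
\begin{description}
\item[(F1)] The d-GMGP of Ji et al.\ (2024). Links are centered, sources have squared-exponential kernels, and the other nodes have kernel
\[
K_{\rm SE,\rho}(x,x')\{\sigma^2z^\top z'+K_{\rm SE}(z,z')\}+K_{\rm SE,\delta}(x,x'),
\]
built from three anisotropic squared-exponential kernels.
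\item[(F2)] The d-GMGP whose links are Mat\'ern fields in $(x,z)$, with one length-scale per coordinate and a common known non-integer smoothness $\nu>1$.
\item[(F3)] The linear GMGP \eqref{eq:linear} with constants $\rho_{st}\ne0$, where $\delta_t$ is Mat\'ern with parameters $(\nu,\sigma_t,\Lambda_t)$ and $\nu>0$ is common and known.
\end{description}
In each family, the unknown parameter $\theta$ consists of an arbitrary DAG $\G(\theta)$ on $V$ and all other hyperparameters. These may differ between nodes, and variances and length-scales are positive and finite. Let $P_\theta$ be the law of the runs.

A set of parameters is \textit{learnable} if there are estimators $\hat\G_n$, based on the runs at $x_1,\dots,x_n$, such that for every $\theta$ in the set
\[
P_\theta\{\hat\G_n=\G(\theta)\text{ for all large }n\}=1.
\]
In (F3), call an edge $s\to t$ \textit{ambiguous} if it is the only directed path from $s$ to $t$ and
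\[
\Lambda_s\text{ is proportional to }\Lambda_t\quad(d\le3),\qquad\qquad\Lambda_s=\Lambda_t\quad(d\ge4).
\]

\begin{thm}\label{thm:learn}
\begin{enumerate}[(a)]
\item Each of the families \textup{(F1)} and \textup{(F2)} is learnable, for every $d\ge1$.
\item The set $\Theta^*$ of parameters in \textup{(F3)} with no ambiguous edge is learnable. For $\theta\in\Theta^*$, the law $P_\theta$ is singular to the law of every member of \textup{(F3)} with a different graph.
\item If $\theta$ in \textup{(F3)} has an ambiguous edge, there is $\theta'$ in \textup{(F3)} with this edge reversed such that $P_\theta$ and $P_{\theta'}$ are mutually absolutely continuous. No estimator of the graph is consistent at both.
\item For any prior on \textup{(F1)}, \textup{(F2)} or $\Theta^*$, and for prior-almost every $\theta$, the posterior probability of $\G(\theta)$ tends to one $P_\theta$-almost surely.
\end{enumerate}
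\end{thm}

For the linear model, part (c) shows that a graph can be determined by the law of $Z$ and still be impossible to learn. When $d=1$ any two length-scales are proportional, so every nonempty graph has an ambiguous edge. When $d=2$ or $3$, different anisotropies along each edge suffice for learning. When $d\ge4$, as in the nine-input heavy-ion application of Ji et al.\ (2024), any difference in length-scales along each edge suffices.

\subsection{Learning given unknown links}

We next allow arbitrary smooth dependence on the parents:
\begin{equation}\label{eq:add}
Z_t(x)=f_t\big(x,Z_{\Pa(t)}(x)\big)+\delta_t(x).
\end{equation}
Let $m=\lfloor\nu\rfloor$. For $x\in\Omega$ and a unit vector $v$, choose $h_0>0$ so that the ball of radius $(m+1)h_0$ about $x$ lies in $\Omega$. With $h_j=2^{-j}h_0$, define
\begin{equation}\label{eq:Fhat}
\begin{gathered}
\Delta_hZ=\sum_{i=0}^{m+1}(-1)^{m+1-i}\binom{m+1}{i}Z(x+ihv),\\
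\hat F_n(x,v)=\frac1n\sum_{j=1}^nh_j^{-2\nu}(\Delta_{h_j}Z)(\Delta_{h_j}Z)^\top.
\end{gathered}
\end{equation}
This is a matrix version of the generalized quadratic variations of Istas and Lang (1997), averaged over scales.

\begin{algorithm}[h]
\caption{Learning the graph from runs along two rays}
\begin{algorithmic}[1]
\State Independently of $Z$ and of each other, draw $x$ uniformly in $\Omega$ and $v,v'$ uniformly on the unit sphere. Keep them fixed as $n$ grows.
\State Compute $\hat F_n(x,v)$ and $\hat F_n(x,v')$, and set $A=V$.
\State For $u\in\{v,v'\}$, invert the $A\times A$ submatrix of $\hat F_n(x,u)$; stop if it is singular. Let $b_t(u)$ be row $t$ of the inverse, divided by its $t$-th entry.
\State Choose $t\in A$ to minimize $\|b_t(v)-b_t(v')\|$. Declare $s\in A\setminus\{t\}$ a parent of $t$ if entry $s$ of $b_t(v)$ exceeds $n^{-1/3}$ in absolute value.
\State Remove $t$ from $A$. If $A$ is not empty, return to Step 3.
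\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:alg}
In \eqref{eq:add}, let the $\delta_t$ be independent Mat\'ern fields with parameters $(\nu,\sigma_t,\Lambda_t)$, where $\nu>1$ is known and not an integer. Let the $f_t$ be unknown $C^{m+1}$ functions. Suppose that, for each edge $s\to t$, $\partial f_t/\partial z_s\neq0$ almost everywhere and $\Lambda_s$ is not proportional to $\Lambda_t$. Then, almost surely, Algorithm 1 returns $\G$ for all large $n$.
\end{thm}

The algorithm uses at most $2(m+1)n+1$ runs per simulator and does not search over graphs. The two directions act as two environments with the same regression coefficients and different noise variances. Identifying a graph from such environments is an idea of Rothenh\"ausler et al.\ (2015) and Peters et al.\ (2016). Here, one realization supplies both environments, and the scales $h_j$ take the place of replicates.

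\section{Conclusion}

On a continuous domain and with positive densities, the Markov property forces the form of a graphical multi-fidelity model. With regular GP links it also determines the graph, apart from the reversal of linear separable edges. For the three families in Section 4.1, we have determined exactly when one realization reveals that graph.

The learning results are asymptotic. They assume a correctly specified model and exact outputs from every simulator. The estimators in Theorem \ref{thm:learn}(a) and (b) come from an existence argument, and Algorithm 1 uses spacings at which numerical error would matter in practice. Sharp sample sizes, unequal smoothness across nodes and unobserved simulators are not treated here.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt \parsep=1pt}
\item Anderes, E. (2010). On the consistent separation of scale and variance for Gaussian random fields. \textit{Ann. Statist.} 38, 870--893.
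\item Bachoc, F., Genton, M. G., Nordhausen, K., Ruiz-Gazen, A. and Virta, J. (2020). Spatial blind source separation. \textit{Biometrika} 107, 627--646.
\item Barrett, J. and Leifer, M. (2009). The de Finetti theorem for test spaces. \textit{New J. Phys.} 11, 033024.
\item Bolin, D. and Kirchner, K. (2023). Equivalence of measures and asymptotically optimal linear prediction for Gaussian random fields with fractional-order covariance operators. \textit{Bernoulli} 29, 1476--1504.
\item Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. \textit{UAI}.
\item Clauser, J. F., Horne, M. A., Shimony, A. and Holt, R. A. (1969). Proposed experiment to test local hidden-variable theories. \textit{Phys. Rev. Lett.} 23, 880--884.
\item Guo, S., T\'oth, V., Sch\"olkopf, B. and Husz\'ar, F. (2023). Causal de Finetti: on the identification of invariant causal structure in exchangeable data. \textit{NeurIPS}. arXiv:2203.15756.
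\item H\"alv\"a, H., So, J., Turner, R. E. and Hyv\"arinen, A. (2024). Identifiable feature learning for spatial data with nonlinear ICA. \textit{AISTATS}.
\item Heo, J. and Sung, C.-L. (2025). Active learning for a recursive non-additive emulator for multi-fidelity computer experiments. \textit{Technometrics} 67.
\item Istas, J. and Lang, G. (1997). Quadratic variations and estimation of the local H\"older index of a Gaussian process. \textit{Ann. Inst. H. Poincar\'e Probab. Statist.} 33, 407--436.
\item Ji, Y., Mak, S., Soeder, D., Paquet, J.-F. and Bass, S. A. (2024). A graphical multi-fidelity Gaussian process model, with application to emulation of heavy-ion collisions. \textit{Technometrics} 66. arXiv:2108.00306.
\item Kechris, A. S. (1995). \textit{Classical Descriptive Set Theory}. Springer.
\item Kennedy, M. C. and O'Hagan, A. (2000). Predicting the output from a complex computer code when fast approximations are available. \textit{Biometrika} 87, 1--13.
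\item Kraft, C. (1955). Some conditions for consistency and uniform consistency of statistical procedures. \textit{Univ. California Publ. Statist.} 2, 125--141.
\item Le Gratiet, L. and Garnier, J. (2014). Recursive co-kriging model for design of computer experiments with multiple levels of fidelity. \textit{Int. J. Uncertain. Quantif.} 4, 365--386.
\item O'Hagan, A. (1998). A Markov property for covariance structures. Statistics Research Report 98-13, University of Nottingham.
\item Perdikaris, P., Raissi, M., Damianou, A., Lawrence, N. D. and Karniadakis, G. E. (2017). Nonlinear information fusion algorithms for data-efficient multi-fidelity modelling. \textit{Proc. R. Soc. A} 473, 20160751.
\item Perlino, F. L., Hamelijnck, O., Johansen, A. M. and Damoulas, T. (2026). Deep Gaussian processes on directed acyclic graphs. arXiv:2607.09645.
\item Peters, J., B\"uhlmann, P. and Meinshausen, N. (2016). Causal inference by using invariant prediction: identification and confidence intervals. \textit{J. R. Stat. Soc. B} 78, 947--1012.
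\item Popescu, S. and Rohrlich, D. (1994). Quantum nonlocality as an axiom. \textit{Found. Phys.} 24, 379--385.
\item Rolland, P. et al.\ (2022). Score matching enables causal discovery of nonlinear additive noise models. \textit{ICML}.
\item Rothenh\"ausler, D., Heinze, C., Peters, J. and Meinshausen, N. (2015). backShift: learning causal cyclic graphs from unknown shift interventions. \textit{NeurIPS}.
\item Sion, M. (1958). On general minimax theorems. \textit{Pacific J. Math.} 8, 171--176.
\item Tsirelson, B. S. (1980). Quantum generalizations of Bell's inequality. \textit{Lett. Math. Phys.} 4, 93--100.
\item Xu, J., Dupont, E., M\"artens, K., Rainforth, T. and Teh, Y. W. (2023). Deep stochastic processes via functional Markov transition operators. arXiv:2305.15574.
\item Zhang, H. (2004). Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. \textit{J. Amer. Statist. Assoc.} 99, 250--261.
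\end{list}}

\section{Supplementary Material}

We prove Theorems \ref{thm:rep} and \ref{thm:uniq} first. We then find the limit of \eqref{eq:Fhat} and use it to prove Theorems \ref{thm:learn} and \ref{thm:alg}. Nodes are numbered in a topological order of the model under discussion.

\section{Proof of Theorem \ref{thm:rep}}

\subsection{(L) implies (R), and (R) implies (M)}

Assume (L). Since (R) concerns only the laws on almost all designs, we may suppose that $Z$ solves \eqref{eq:model}. The sets $\D_t\cup\D^*$ are nested, and $g_t$ is independent of the earlier links. So the joint law of the vectors $Z_t(\D_t\cup\D^*)$ is a product of kernels, the $t$-th being the law of $g_t$ at the points $(x,z_{\Pa(t)}(x))$, $x\in\D_t\cup\D^*$.

Split this kernel into the law of the values on $\D_t$ and the conditional law of the values on $\D^*$. The first factors involve only the training data, and their product is the law of those data. The product of the second factors is therefore the posterior. Each second factor is a version of \eqref{eq:rec}, so (R) holds.

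Assume (R). Apply it with empty training designs and test set $\D$, and then with all $\D_t=\D$ and test set $\D'\setminus\D$. It follows that $Z(\D\cup\D')$ can be generated from independent seeds $\omega_t,\omega_t'$ as
\[
Z_t(\D)=\psi_t\big(Z_{\Pa(t)}(\D),\omega_t\big),\qquad
Z_t(\D')=\psi_t'\big(Z_t(\D),Z_{\Pa(t)}(\D\cup\D'),\omega_t'\big).
\]
The vector $Z_{\Nd(t)}(\D\cup\D')$ contains $Z_{\Pa(t)}(\D)$ and does not involve $\omega_t$. This gives (M).

\subsection{(M) implies (L)}

Fix $t$. Let $X_1,X_2,\dots$ be independent uniform points of $\Omega$, independent of $Z$. Put
\[
U_i=(X_i,Z_{\Pa(t)}(X_i)),\qquad Y_i=Z_t(X_i).
\]
Let $\lambda$ be a probability measure on $\mathcal U=\Omega\times\R^{\Pa(t)}$ that is equivalent to Lebesgue measure. By hypothesis, the law of $U_{1:n}$ is equivalent to $\lambda^n$.

Let $K_n(u_{1:n};\cdot)$ be the conditional law of $Y_{1:n}$ given $U_{1:n}=u_{1:n}$. By Fubini's theorem, for almost every design $\D$ of size $n$, this kernel is also a version of $[Z_t(\D)\mid Z_{\Pa(t)}(\D)]$.

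\medskip\noindent\textit{Step 1: a random kernel.} The pairs $(U_i,Y_i)$ are exchangeable, so $K_n$ commutes with permutations. By (M), the marginal of $K_{n+1}(u_{1:n+1};\cdot)$ on the first $n$ coordinates is $K_n(u_{1:n};\cdot)$. Both statements hold almost surely under the law of the $U_i$. By equivalence, they hold almost everywhere for the product measures of $\lambda$. Thus
\[
Q_n(du_{1:n},dy_{1:n})=\lambda^n(du_{1:n})K_n(u_{1:n};dy_{1:n})
\]
is a consistent and exchangeable family of laws.

By de Finetti's theorem, $Q_n=\E\,\Pi^{\otimes n}$ for a random probability measure $\Pi$ on $\mathcal U\times\R$. We realize $\Pi$ on its canonical space, independently of $Z$ and the $X_i$. Under $Q_n$ the $u_i$ are independent with law $\lambda$. So the law of large numbers shows that the first marginal of $\Pi$ is $\lambda$ almost surely. Disintegrating, $\Pi(du,dy)=\lambda(du)H(u;dy)$ for a jointly measurable random kernel $H$. Therefore
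\begin{equation}\label{eq:mix}
K_n(u_{1:n};\cdot)=\E\big[H(u_1;\cdot)\otimes\cdots\otimes H(u_n;\cdot)\big]\quad\text{for almost all }u_{1:n}.
\end{equation}

\medskip\noindent\textit{Step 2: the kernel is a point mass.} Let $f=\arctan$, and write $Hf(u)=\int f(y)H(u;dy)$. Use the inner product of $L^2(\Omega)$ with the uniform probability. For $\phi\in L^2(\Omega)$, \eqref{eq:mix} with $n=2$ gives
\begin{align*}
\E\langle\phi,f(Z_t)\rangle^2&=\E[\phi(X_1)\phi(X_2)f(Y_1)f(Y_2)]\\
&=\E[\phi(X_1)\phi(X_2)Hf(U_1)Hf(U_2)]
=\E\big\langle\phi,Hf(\cdot,Z_{\Pa(t)}(\cdot))\big\rangle^2.
\end{align*}
Summing over an orthonormal basis gives $\E f(Y_1)^2=\E\{Hf(U_1)\}^2$. On the other hand, \eqref{eq:mix} with $n=1$ gives $\E f(Y_1)^2=\E\,H(f^2)(U_1)$. So $f$ has variance zero under $H(U_1;\cdot)$.

Now $f$ is injective, and $U_1$ is independent of $H$ with law equivalent to $\lambda$. Hence, almost surely and for almost every $u$, $H(u;\cdot)$ is the point mass at $g_t(u):=\tan Hf(u)$. By \eqref{eq:mix},
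\begin{equation}\label{eq:linklaw}
K_n(u_{1:n};\cdot)\text{ is the law of }(g_t(u_1),\dots,g_t(u_n))\text{ for almost all }u_{1:n}.
\end{equation}

\medskip\noindent\textit{Step 3: assembling the links.} Construct the $g_t$ independently for $t\in V$, and let $\tilde Z$ solve \eqref{eq:model}. Fix $\D$ outside a null set. By (M), the law of $Z_t(\D)$ given all earlier nodes on $\D$ is given by the kernel $K_n$ of node $t$. By \eqref{eq:linklaw}, the corresponding kernel for $\tilde Z$ agrees with it at Lebesgue-almost all parent values. Since $Z_{\Pa(t)}(\D)$ has a density, induction on $t$ shows that $Z(\D)$ and $\tilde Z(\D)$ have the same law. This proves (L).

\subsection{Properties (a) and (b)}

In any representation, $g_t$ is independent of the parents of $t$, so \eqref{eq:linklaw} holds. This proves (a).

For (b), view $u\mapsto g_t(u)$ as a measurable map into the separable metric space of random variables with convergence in probability. For $u$ outside a null set, $g_t(u)$ lies in the support of the image of $\lambda$. Redefine $g_t$ to be zero on that null set. Any finite tuple of the remaining variables is a limit in probability of tuples $(g_t(u_1),\dots,g_t(u_n))$ with $u_{1:n}$ in any prescribed set of full measure. By \eqref{eq:linklaw}, these tuples can be taken Gaussian, so the limit is Gaussian. \qed

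\section{Proof of Theorem \ref{thm:uniq}}

In a regular d-GMGP, $Z(\D)$ has a positive density for every design, namely a product of nondegenerate Gaussian densities. We may regard each link as a function of $x$ and of all earlier outputs. Identities between links are understood up to modification, which does not affect the law of $Z$.

\subsection{Reversing an edge}

Let $s\to t$ be reversible. It is the only directed path from $s$ to $t$, so contracting it leaves a DAG. Hence there is a topological order in which $t$ immediately follows $s$. Write $k_\delta$ for the kernel of $\delta$, and put
\[
\tilde\rho=\frac{\kappa}{(1+\kappa)\rho},\qquad\tilde\delta=g_s-\tilde\rho\,\tilde g_t,
\]
so that $\tilde g_s(a,y)=\tilde\rho(a)y+\tilde\delta(a)$. By \eqref{eq:sep}, $\tilde g_t$ has kernel $(1+\kappa)k_\delta$, and
\[
\Cov\{\tilde\delta(a),\tilde g_t(a')\}=\rho(a')k_s(a,a')-\frac{\kappa\,k_\delta(a,a')}{\rho(a)}=0.
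\]
So $\tilde\delta$ and $\tilde g_t$ are independent GPs, and $\tilde\delta$ has kernel $k_s/(1+\kappa)$. The links \eqref{eq:swap} produce the same $Z_s$ and $Z_t$ as before, and they satisfy (i)--(iii). This proves (a).

\subsection{Adjacent nodes}

Call a node $s$ \textit{terminal} if, for almost all $\D$ and $x$,
\[
Z_s(\D)\ \perp\ Z_{V\setminus\{s\}}(x)\ \big|\ Z_{V\setminus\{s\}}(\D).
\]
This is a property of the law of $Z$.

\begin{lem}\label{lem:adj}
In a regular d-GMGP, suppose that $s$ is terminal and that $t$ immediately follows $s$ in a topological order. Then the edge $s\to t$ is absent or reversible.
\end{lem}

\begin{proof}
Let $W$ collect the nodes before $s$. A \textit{site} is a point $a=(x,w)$, with $w$ a value of $W(x)$. The two links are $g_s(a)$ and $g_t(a,z)$.

Take a site $a$ and finitely many sites $a_j$, all with distinct $x$-components, and vectors $z=(z_j)$ and $y=(y_j)$. Draw $\xi$ from the law of $g_s(a)$ given $g_s(a_j)=z_j$ for all $j$. Thus
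\[
\xi\sim\mathcal N\Big(c+\sum_jc_jz_j,\ \tau^2\Big),\qquad0<\tau^2\le k_s(a,a),
\]
where $c$, $c_j$ and $\tau$ depend only on the sites. Next draw $Y$ from the law of $g_t(a,\xi)$ given $g_t(a_j,z_j)=y_j$ for all $j$:
\begin{equation}\label{eq:Y}
Y=m_t(a,\xi)+\sum_jb_j(\xi)\{y_j-m_t(a_j,z_j)\}+\varsigma(\xi)N.
\end{equation}
Here $N$ is an independent standard normal. The kriging weights $b_j(\xi)$ and the standard deviation $\varsigma(\xi)$ do not depend on $y$, and for each $i$,
\begin{equation}\label{eq:normal}
k_t\big((a,\xi),(a_i,z_i)\big)=\sum_jb_j(\xi)\,k_t\big((a_j,z_j),(a_i,z_i)\big).
\end{equation}

By the recursion, $Y$ has the law of $Z_t(x)$ given $Z(\D)$ and $W(x)$, where $\D$ consists of the $x$-components of the $a_j$. Since $s$ is terminal and all densities are positive, this law agrees almost everywhere with one that is free of $z$. It is also weakly continuous in the sites, $z$ and $y$. Therefore, for all admissible sites and all $y$,
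\begin{equation}\label{eq:free}
\text{the law of $Y$ does not depend on $z$.}
\end{equation}

\medskip\noindent\textit{Step 1: two nonzero weights.} Fix sites $a=(x,w)$ and $a_0$ with different $x$-components. We find $a_1,a_2$ for which $c_1c_2\ne0$ when the conditioning sites are $a_0,a_1,a_2$.

Fix a unit vector $v$. For small $|r|$, let $e(r)$ be the residual of $g_s(x+rv,w)$ given $g_s(a_0)$, scaled to unit variance. By (i) and (ii), $C(r)=\E[e(r)e(0)]$ is continuous, $C(0)=1$, and $C(r)<1$ for $r\neq0$. So there are $r_1<0<r_2$ with $C(r_1)=C(r_2)>0$. The projection of $e(0)$ on the span of $e(r_1)$ and $e(r_2)$ is
\[
\frac{C(r_1)}{1+\E[e(r_1)e(r_2)]}\{e(r_1)+e(r_2)\}.
\]
The sites $a_i=(x+r_iv,w)$ therefore have $c_1,c_2>0$.

\medskip\noindent\textit{Step 2: the link is affine.} By (iii), for each $x$ and almost every $w$, the functions $\zeta\mapsto m_t(a,\zeta)$ and $\zeta\mapsto k_t((a,\zeta),(a,\zeta))^{1/2}$ are square-integrable under $\mathcal N(m_s(a),k_s(a,a))$. Fix such an $a$. For every $\mu$, the density of $\mathcal N(\mu,\tau^2)$ relative to that law is square-integrable, because $\tau^2\le k_s(a,a)$. By Cauchy--Schwarz, both functions are integrable under every $\mathcal N(\mu,\tau^2)$. Hence all terms of \eqref{eq:Y} and \eqref{eq:normal} are integrable.

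Use the sites of Step 1. By \eqref{eq:free}, $\E Y$ is free of $z$ for every $y$. So the numbers $\bar b_j=\E b_j(\xi)$ are free of $z$. Taking expectations in \eqref{eq:Y} and \eqref{eq:normal} gives
\begin{align*}
\E\,m_t(a,\xi)&=\text{constant}+\sum_j\bar b_j\,m_t(a_j,z_j),\\
\E\,k_t\big((a,\xi),(a_0,z_0)\big)&=\sum_j\bar b_j\,k_t\big((a_j,z_j),(a_0,z_0)\big).
\end{align*}

Fix $z_0$, and let $f$ be either $m_t(a,\cdot)$ or $k_t((a,\cdot),(a_0,z_0))$. The Gaussian convolution $\bar f(\mu)=\E f(\mu+\tau N)$ is smooth. The identities above say that $\bar f(c+c_0z_0+c_1z_1+c_2z_2)$ is a function of $z_1$ plus a function of $z_2$. Taking the mixed derivative gives $c_1c_2\bar f''=0$, so $\bar f$ is affine. Then $f-\bar f$ has zero Gaussian convolution. Uniqueness of Laplace transforms and continuity show that $f$ is affine.

By continuity, the same holds for all $a$ and $a_0$, including those with equal $x$-components. The variable $g_t(a,\zeta)-(1-\zeta)g_t(a,0)-\zeta g_t(a,1)$ thus has mean zero and is uncorrelated with every value of $g_t$. It therefore vanishes. We obtain
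\[
g_t(a,\zeta)=\rho(a)\zeta+\delta(a),
\]
where $\rho$ and $\delta$ are jointly Gaussian and mean-square continuous.

\medskip\noindent\textit{Step 3: the slope is not random.} Now use a single conditioning site $a_0$, so that $z$ and $y$ are scalars. Divide \eqref{eq:Y} by $y$ and let $y\to\infty$. By \eqref{eq:free}, the law of $b_0(\xi)$ is free of $z$. This law is normal, with standard deviation
\[
\tau\,\frac{|\Cov\{\rho(a),\rho(a_0)z+\delta(a_0)\}|}{\Var\{\rho(a_0)z+\delta(a_0)\}}.
\]
If $\Var\rho(a_0)>0$, this expression tends to zero as $z\to\infty$, so it is identically zero. Then $\Cov\{\rho(a),\rho(a_0)\}=0$, and letting $a\to a_0$ gives a contradiction. Hence $\rho$ is a continuous nonrandom function, and $k_t$ is the kernel $k_\delta(a,a')$ of $\delta$.

\medskip\noindent\textit{Step 4: separability.} With one conditioning site, the coefficient of $z$ in $\E Y$ must vanish:
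\[
\rho(a)\frac{k_s(a,a_0)}{k_s(a_0,a_0)}=\rho(a_0)\frac{k_\delta(a,a_0)}{k_\delta(a_0,a_0)}.
\]
By continuity this holds for all $a,a_0$. With $\kappa(a_0)=\rho(a_0)^2k_s(a_0,a_0)/k_\delta(a_0,a_0)$, it gives
\[
\rho(a)\rho(a_0)k_s(a,a_0)=\kappa(a_0)k_\delta(a,a_0).
\]
The left side is symmetric, and $k_\delta>0$ near the diagonal. So $\kappa$ is locally constant, and hence constant on the connected set of sites.

If $\kappa=0$, then $\rho\equiv0$ and the edge is absent. If $\kappa>0$, then \eqref{eq:sep} holds. There is no other directed path from $s$ to $t$, because the two nodes are adjacent in a topological order.
\end{proof}

\subsection{General graphs}

Suppose that reversals give a model whose graph is contained in $\G'$. Then (L) holds on $\G'$, and so does (M).

For the converse we use induction on $T$, the case $T=1$ being trivial. Let (M) hold on $\G'$, and let $s$ be a sink of $\G'$. Every other node is a non-descendant of $s$ in $\G'$. So (M) and the weak union rule for conditional independence show that $s$ is terminal.

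By Lemma \ref{lem:adj} and part (a), we can exchange $s$ with the next node in the order, reversing an edge if there is one. The law is unchanged, so $s$ remains terminal. Repeat until $s$ is last.

The link of $s$ now gives the conditional law of $Z_s(\D)$ given $Z_{V\setminus\{s\}}(\D)$. By (M), positivity and continuity, its mean and kernel depend only on the inputs and on the parents of $s$ in $\G'$. The other nodes form a regular d-GMGP that satisfies (M) on $\G'$ with $s$ deleted. Apply the induction hypothesis to them. The resulting reversals are also reversals of the full model, since $s$ is a sink, and they leave the link of $s$ unchanged. This proves (b).

The first claim of (c) follows from (b). If another regular d-GMGP with graph $\G'$ has the same law, then $\G\subseteq\G'$. The two graphs thus share a topological order. In this order, the law of $Z$ determines each $(m_t,k_t)$ almost everywhere, and hence everywhere by continuity. So $\G'=\G$. \qed

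\section{The limit of the matrix variation}

The next lemma covers both (F2) and \eqref{eq:add}.

\begin{lem}\label{lem:local}
Let $\nu>1$ be non-integer and $m=\lfloor\nu\rfloor$. In \eqref{eq:model}, let $g_t=f_t+W_t$ with $f_t\in C^{m+1}$ nonrandom. Let the $W_t$ be independent centered GPs with covariance
\[
\sigma_t^2M_\nu\bigg(\Big\{(x-x')^\top\Lambda_t(x-x')+\sum_{s\in\Pa(t)}\lambda_{st}(z_s-z_s')^2\Big\}^{1/2}\bigg),\qquad\lambda_{st}\ge0.
\]
Fix $x$ and $v$. Let $J_{ts}=(\partial g_t/\partial z_s)(x,Z_{\Pa(t)}(x))$ for $s\in\Pa(t)$, and $J_{ts}=0$ otherwise. Put
\[
L_t=v^\top\Lambda_tv+\sum_{s\in\Pa(t)}\lambda_{st}\{\partial_vZ_s(x)\}^2.
\]
Then, almost surely, $\hat F_n(x,v)=F+O(n^{-2/5})$, where
\begin{equation}\label{eq:F}
F^{-1}=(I-J)^\top\diag(q_t^{-1})(I-J),\qquad q_t=c_\nu\sigma_t^2L_t^\nu,
\end{equation}
and $c_\nu>0$ depends only on $\nu$.
\end{lem}

\begin{proof}
The $m$-th derivatives of $W_t$ have increments of variance $O(|h|^{2(\nu-m)})$. By Kolmogorov's criterion, the links are almost surely locally $C^{m,\alpha}$ for every $\alpha<\nu-m$. Since $m\ge1$, so is $Z$. Choose $\alpha$ so that $\beta:=\min\{1,\alpha(1+\alpha)\}>\nu-m$. Implied constants below may be random.

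\medskip\noindent\textit{Step 1: linearization.} Fix $t$ and write $g=g_t$. Let $\gamma(y)=(x+yv,Z_{\Pa(t)}(x+yv))$, let $\ell(y)=\gamma(0)+y\gamma'(0)$, and put
\[
e(y)=g(\gamma(y))-g(\ell(y))-\nabla g(\gamma(0))\cdot\gamma(y).
\]
We claim that $e^{(m)}(y)-e^{(m)}(0)=O(y^\beta)$ as $y\downarrow0$. For $m=1$, this difference is
\[
\{\nabla g(\gamma)-\nabla g(\gamma(0))\}\cdot\{\gamma'-\gamma'(0)\}+\{\nabla g(\gamma)-\nabla g(\ell)\}\cdot\gamma'(0).
\]
It is $O(y^{2\alpha}+y^{\alpha(1+\alpha)})$, because $\gamma-\ell=O(y^{1+\alpha})$. For $m\ge2$, the chain rule gives
\[
e^{(m)}=\{\nabla g(\gamma)-\nabla g(\gamma(0))\}\cdot\gamma^{(m)}+D^mg(\gamma)[\gamma'^{\otimes m}]-D^mg(\ell)[\gamma'(0)^{\otimes m}]+R.
\]
Here $R$ involves only derivatives of $g$ and $\gamma$ of order below $m$, so it is Lipschitz. The other terms sum to $O(y+y^{2\alpha})$, because $\gamma-\ell=O(y^2)$. This proves the claim.

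A difference of order $m+1$ is the difference of two differences of order $m$. Each of these is $h^m$ times an average of $e^{(m)}$. So $\Delta_he=O(h^{m+\beta})$. Also $\Delta_h(f_t\circ\ell)=O(h^{m+1})$, and $\Delta_h$ annihilates affine functions. Hence
\begin{equation}\label{eq:lin}
h_j^{-\nu}\big[(I-J)\Delta_{h_j}Z\big]_t=\epsilon_{tj}+O(h_j^{m+\beta-\nu}),\qquad\epsilon_{tj}:=h_j^{-\nu}\Delta_{h_j}(W_t\circ\ell).
\end{equation}

\medskip\noindent\textit{Step 2: averaging over scales.} Condition on the links before $t$. This fixes $\ell$, $L_t$ and all $\epsilon_{sj}$ with $s<t$. The process $W_t\circ\ell$ is then stationary Gaussian, with spectral density $c\sigma_t^2L_t^\nu(L_t+\omega^2)^{-\nu-1/2}$. Put $\eta=m+1-\nu\in(0,1)$. Rescaling $\omega$ gives
\[
\Var\epsilon_{tj}=c\sigma_t^2L_t^\nu\int\frac{|e^{i\omega}-1|^{2m+2}}{(L_th_j^2+\omega^2)^{\nu+1/2}}\,d\omega=q_t+O(h_j^\eta).
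\]
For the error term we used $0\le|\omega|^{-2\nu-1}-(L_th^2+\omega^2)^{-\nu-1/2}\le Ch^\eta|\omega|^{-2\nu-1-\eta}$. Since $m+1<2\nu$, for $k>j$ we also have
\[
|\Cov(\epsilon_{tj},\epsilon_{tk})|\le\frac{Ch_k^{m+1}}{(h_jh_k)^\nu}\int\min\{1,|h_j\omega|^{m+1}\}\,|\omega|^{m-2\nu}\,d\omega=C'2^{-\eta(k-j)}.
\]
So the covariance matrix of $(\epsilon_{tj})_{j\le n}$ has operator norm bounded in $n$.

It follows that $n^{-1}\sum_j\epsilon_{tj}^2$ has mean $q_t+O(1/n)$ and variance $O(1/n)$. All moments of a Gaussian polynomial of degree at most two are comparable, so the twelfth central moment is $O(n^{-6})$. Markov's inequality and Borel--Cantelli give $n^{-1}\sum_j\epsilon_{tj}^2=q_t+O(n^{-2/5})$ almost surely.

For $s<t$, the average $n^{-1}\sum_j\epsilon_{tj}\epsilon_{sj}$ is conditionally centered Gaussian, with variance at most $Cn^{-2}\sum_j\epsilon_{sj}^2=O(1/n)$. It is therefore $O(n^{-2/5})$ almost surely. Finally, $\epsilon_{tj}=O(\sqrt j)$, so the remainders in \eqref{eq:lin} contribute $O(1/n)$. Thus $(I-J)\hat F_n(I-J)^\top=\diag(q_t)+O(n^{-2/5})$, and $I-J$ is unit triangular.
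\end{proof}

\section{Proof of Theorem \ref{thm:learn}}

\subsection{From infinitely many runs to finitely many}

Let $\Theta$ be (F1), (F2) or $\Theta^*$. The testing argument in the next lemma goes back to Kraft (1955).

\begin{lem}\label{lem:select}
Suppose there is a Borel statistic $\Upsilon$ of the whole sequence of runs, with values in $\R^{\mathbb N}$, that equals a constant $\upsilon(\theta)$ almost surely under each $P_\theta$. Suppose also that $\upsilon(\theta)=\upsilon(\theta')$ implies $\G(\theta)=\G(\theta')$. Then $\Theta$ is learnable, and Theorem \ref{thm:learn}(d) holds on $\Theta$.
\end{lem}

\begin{proof}
The set $\Theta$ is a finite disjoint union of open subsets of Euclidean spaces. By Scheff\'e's lemma, the law of finitely many runs is continuous in $\theta$ in total variation. In particular $\theta\mapsto P_\theta$ is a Borel kernel, and $\upsilon$ is Borel.

The images under $\upsilon$ of the parameter sets of different graphs are disjoint analytic sets. Disjoint analytic sets are separated by Borel sets (Kechris, 1995, Theorem 14.7). So there is a Borel function $\Psi$ of the runs with $\Psi=\G(\theta)$ almost surely under each $P_\theta$. Part (d) follows by martingale convergence.

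Let $K,K'\subset\Theta$ be compact sets, each with a constant graph, the two graphs being different. Let $\Phi$ be the convex set of continuous $[0,1]$-valued functions of finitely many runs. For $\phi\in\Phi$ and a probability measure $\pi$ on $K\times K'$, put
\[
B(\phi,\pi)=\int(\E_\theta\phi-\E_{\theta'}\phi)\,\pi(d\theta,d\theta').
\]
For each $\pi$, the two mixtures are singular, because $\Psi$ separates them. Functions in $\Phi$ approximate any indicator in $L^1$ of a finite measure, so $\sup_\phi B(\phi,\pi)=1$. The function $B$ is affine and continuous in each argument, and the measures $\pi$ form a weakly compact convex set. The minimax theorem (Sion, 1958) gives $\sup_\phi\min_\pi B=1$. Thresholding a nearly optimal $\phi$ at $1/2$ gives a test of $K$ against $K'$ that uses finitely many runs and has uniformly small errors.

Write $\Theta=\bigcup_iK_i$, with each $K_i$ compact and of constant graph. At stage $j$, test all pairs among $K_1,\dots,K_j$ that have different graphs, with errors at most $2^{-j}$. Return the graph of the first set that loses none of its tests, or the empty graph if there is no such set.

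Let $\theta\in K_i$ and $j\ge i$. With probability at least $1-j2^{-j}$, the set $K_i$ wins all its tests. Every set with a wrong graph then loses a test, and the answer is correct. By Borel--Cantelli, almost surely only finitely many stages fail. Let stage $j$ use the first $n_j$ inputs, with $n_j$ strictly increasing, and take its answer as $\hat\G_n$ for $n_j\le n<n_{j+1}$.
\end{proof}

\subsection{Family (F1)}

These models are regular. Indeed, $K_{\rm SE,\delta}$ gives (ii) at non-source nodes, and (iii) follows by induction along the graph. Each kernel depends on every parent, so no edge is reversible. By Theorem \ref{thm:uniq}(c), the law of $Z$ determines the graph. It remains to recover this law from one realization.

Each link is a sum $\sum_sz_s\beta_s(x)+f(x,z)+\delta(x)$, built from independent squared-exponential GPs defined on the whole space. After rescaling, such a GP is the series
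\[
e^{-\sum_iu_i^2/2}\sum_kN_k\frac{u^k}{\sqrt{k!}}
\]
over multi-indices $k$, with independent standard normals $N_k$. The series is almost surely entire. So $Z$ extends to an entire function, which solves \eqref{eq:model} on $\R^d$.

Restriction to $(x_n)$ is a continuous injection on the Polish space of entire functions. It therefore has a Borel image and a Borel inverse (Kechris, 1995, Theorem 15.1). Thus $Z$ on all of $\R^d$ is a Borel function of the runs.

The links are jointly Gaussian and stationary in $x$, and their covariances tend to zero as $|x-x'|\to\infty$. So they are mixing under a unit shift of the first coordinate of $x$. The field $Z$ is a shift-equivariant function of the links, so it is ergodic. By Birkhoff's theorem, averages over shifts recover $\E\phi(Z(\D))$ for countably many bounded continuous $\phi$ and all rational designs $\D$. These expectations can be chosen to determine the law of $Z$, and Lemma \ref{lem:select} applies.

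\subsection{Family (F2)}

Fix a direction $v$ and distinct points $y_1,\dots,y_{T+2}\in\Omega$. The path of $Z$ is continuous, so it is a Borel function of the runs. So are the derivatives $\partial_vZ_s(y_i)$ and the matrices $F(y_i)$ of Lemma \ref{lem:local}. We detect a sink from the diagonal of $F^{-1}$, in the spirit of Rolland et al.\ (2022).

The variables $Z_t(y_i)$, $\partial_vZ_t(y_i)$ and $J_{ts}(y_i)$, over all $i$, $t$ and $s\in\Pa(t)$, have a joint density. To see this, condition on the links before $t$. The variables with index $t$ are then linearly independent combinations of values and first derivatives of $g_t$ at distinct points. They form a nondegenerate Gaussian vector, because $g_t$ has a positive spectral density.

Let $\mathcal L\subset\R^{T+2}$ be spanned by the constant vector and the $T$ vectors $(\{\partial_vZ_s(y_i)\}^2)_i$. It is a proper subspace. Let $\zeta_t\in\R^{T+2}$ have coordinates $\{(F(y_i)^{-1})_{tt}\}^{-1/\nu}$. By \eqref{eq:F},
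\[
(F^{-1})_{tt}=\frac1{q_t}+\sum_{c:\,t\to c}\frac{J_{ct}^2}{q_c}.
\]
If $t$ is a sink, then $\zeta_t$ is proportional to $(L_t(y_i))_i$, so $\zeta_t\in\mathcal L$. If $t$ has a child $c$, condition on all the variables above except $(J_{ct}(y_i))_i$. This fixes $\mathcal L$ and every $q_s(y_i)$, and $\zeta_t$ has a conditional density on $\R^{T+2}$. So $\zeta_t\notin\mathcal L$ almost surely.

The runs thus reveal the sinks. For a sink $t$ and $s\ne t$, we have $(F^{-1})_{ts}=-J_{ts}/q_t$. Almost surely, this is nonzero exactly when $s\in\Pa(t)$. Deleting $t$ leaves a model of the same family, and we repeat. This gives $\G$ as a Borel function of the runs, and Lemma \ref{lem:select} applies. Part (a) is proved.

\subsection{Family (F3)}

Put $p=\nu+d/2$. The spectral density of $\delta_t$ is $c_t\{\tau_t+Q_t(\omega)\}^{-p}$, where
\[
\tau_t=(\det\Lambda_t)^{1/d},\qquad Q_t(\omega)=\tau_t\,\omega^\top\Lambda_t^{-1}\omega,\qquad c_t=C_{\nu,d}\,\sigma_t^2\tau_t^\nu.
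\]
Each $Q_t$ has determinant one, and $Q_s=Q_t$ exactly when $\Lambda_s$ and $\Lambda_t$ are proportional.

Solving \eqref{eq:linear} gives $Z=A\delta$ for an invertible matrix $A$ with columns $a_t$. The spectral density matrix of $Z$ is
\[
S(\omega)=\sum_tc_t\{\tau_t+Q_t(\omega)\}^{-p}a_ta_t^\top=S_0(\omega)-pS_1(\omega)+O(|\omega|^{-2p-4}).
\]
Here $S_0=\sum_QQ^{-p}B_Q$ and $S_1=\sum_QQ^{-p-1}B_Q'$, the sums run over the distinct forms $Q$, and
\[
B_Q=\sum_{t:\,Q_t=Q}c_ta_ta_t^\top,\qquad B_Q'=\sum_{t:\,Q_t=Q}c_t\tau_ta_ta_t^\top.
\]

\medskip\noindent\textit{Step 1: one realization gives $S_0$, and also $S_1$ if $d\ge4$.} Take a real $\chi\in C_c^\infty(\Omega)$ with $\int|\hat\chi|^2=1$. For $k\in\mathbb Z^d\setminus\{0\}$, put
\[
\hat Z(k)=\int\chi(x)Z(x)e^{-ik\cdot x}\,dx,\qquad I(k)=|k|^{2p}\,\mathrm{Re}\{\hat Z(k)\hat Z(k)^*\}.
\]
Then
\[
\E\hat Z(k)\hat Z(l)^*=\int\hat\chi(k-\omega)\overline{\hat\chi(l-\omega)}S(\omega)\,d\omega.
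\]
The function $|\hat\chi|^2$ is even and rapidly decreasing, and $\partial^\beta S=O((1+|\omega|)^{-2p-|\beta|})$ for every multi-index $\beta$. Expanding $S$ about $k$ to third order gives
\begin{equation}\label{eq:per}
\E I(k)=S_0(k/|k|)+|k|^{-2}S_2(k/|k|)+O(|k|^{-4}).
\end{equation}
Here $S_2=-pS_1+\frac12\sum_{i,j}\mu_{ij}\partial_i\partial_jS_0$, and the $\mu_{ij}$ are the second moments of $|\hat\chi|^2$.

The inequality $(1+|\omega|)^{-1}\le(1+|k-\omega|)/(1+|k|)$ and the rapid decrease of $\hat\chi$ give
\[
\|\E\hat Z(k)\hat Z(l)^*\|\le C|k|^{-p}|l|^{-p}(1+|k-l|)^{-d-1}.
\]
Since $\hat Z(-l)=\overline{\hat Z(l)}$, Isserlis' formula bounds the covariance of any entries of $I(k)$ and $I(l)$ by $C\{(1+|k-l|)^{-2d-2}+(1+|k+l|)^{-2d-2}\}$. So, for any weights $w_k$, each entry of $\sum_kw_kI(k)$ has variance at most $C\sum_kw_k^2$.

Let $\phi$ be continuous on the unit sphere. By \eqref{eq:per}, the average of $\phi(k/|k|)I(k)$ over $0<|k|\le N$ has mean tending to the spherical average of $\phi S_0$. Its variance is $O(N^{-d})$.

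If $d\ge4$, then $s_N=\sum_{0<|k|\le N}|k|^{-4}$ tends to infinity. Consider
\[
\frac1{s_N}\sum_{0<|k|\le N}|k|^{-2}\phi(k/|k|)\{I(k)-I(2k)\}.
\]
The $S_0$ terms cancel in its mean. By \eqref{eq:per} and summation by parts, the mean tends to $3/4$ of the spherical average of $\phi S_2$. The variance is $O(1/s_N)$.

Both statistics converge almost surely along a sparse sequence of $N$ that does not depend on $\theta$. Let $\Upsilon$ collect their limits over a countable dense set of $\phi$, using the second statistic only when $d\ge4$. Its value determines the homogeneous function $S_0$. When $d\ge4$ it also determines $S_2$, and hence $S_1$.

\medskip\noindent\textit{Step 2: separating the forms.} For $r>0$, the functions $Q^{-r}$ are linearly independent over distinct positive definite forms of determinant one. This is trivial for $d=1$.

For $d\ge2$, given finitely many such forms, choose linearly independent $u,v$ for which the ratios $Q(u)/Q(v)$ are distinct. The quadratics $y\mapsto Q(u+yv)$ are then pairwise non-proportional. Each has a pair of conjugate non-real roots, so no two share a root. Continue any linear relation analytically in $y$ toward a root of one quadratic. Only that term can be unbounded, so its coefficient is zero.

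Consequently $S_0$ determines the forms $Q$ and the matrices $B_Q$, and $S_1$ determines the matrices $B_Q'$.

\medskip\noindent\textit{Step 3: the case $d\ge4$.} Put $B=\sum_QB_Q=A\diag(c_t)A^\top$. Then
\[
M(\omega):=\Big[\sum_Q\{B_Q'+Q(\omega)B_Q\}\Big]B^{-1}=A\diag\{\tau_t+Q_t(\omega)\}A^{-1},
\]
and so $S(\omega)=M(\omega)^{-p}B$. Thus $\upsilon(\theta)$ determines the law of $Z$.

Models in (F3) are regular. By \eqref{eq:sep}, an edge is reversible exactly when it is the only directed path between its endpoints and $\Lambda_s=\Lambda_t$. For $d\ge4$, these are the ambiguous edges. If $\theta\in\Theta^*$, Theorem \ref{thm:uniq}(c) shows that $\upsilon(\theta')\neq\upsilon(\theta)$ for every $\theta'$ in (F3) with another graph. This gives singularity, and Lemma \ref{lem:select} gives learnability.

If an edge is ambiguous, apply \eqref{eq:swap}. The new links are linear with constant coefficients, and their discrepancies are Mat\'ern with matrix $\Lambda_s$. This is a member of (F3) with the same law and the edge reversed.

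\medskip\noindent\textit{Step 4: the case $d\le3$.} Let $\theta^\circ$ be obtained from $\theta$ by setting every $\tau_t$ to one, while keeping $c_t$, $Q_t$ and $\rho_{st}$ fixed. It has the same graph, and its reversible edges are the ambiguous edges of $\theta$. Its spectral density is $\sum_Q(1+Q)^{-p}B_Q$, which $\upsilon(\theta)$ determines. Applying Theorem \ref{thm:uniq}(c) to $\theta^\circ$ proves (b) as in Step 3.

For (c) we use Zhang (2004, Theorem 2). It states that, for $d\le3$, two Mat\'ern fields with parameters $(\nu,\sigma,\tau I)$ and $(\nu,\sigma',\tau'I)$ have equivalent laws on a bounded infinite set if $\sigma^2\tau^\nu=\sigma'^2\tau'^\nu$. After a linear change of variables that makes $Q_t$ isotropic, this applies to each $\delta_t$ separately. The $\delta_t$ are independent and $A$ is unchanged, so $P_\theta$ and $P_{\theta^\circ}$ are equivalent. Reversing the ambiguous edge in $\theta^\circ$ gives the required $\theta'$.

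Finally, in either case, equivalence means that $P_\theta\{\hat\G_n\ne\G(\theta)\}\to0$ implies $P_{\theta'}\{\hat\G_n\ne\G(\theta)\}\to0$. So no estimator is consistent at both parameters. \qed

\section{Proof of Theorem \ref{thm:alg}}

Condition on $x,v,v'$ and apply Lemma \ref{lem:local} with all $\lambda_{st}=0$. Then $q_t(u)=c_\nu\sigma_t^2(u^\top\Lambda_tu)^\nu$ for $u\in\{v,v'\}$, and $J$ is the same for both directions. Almost surely, for every edge $t\to c$,
\begin{equation}\label{eq:generic}
J_{ct}\ne0\qquad\text{and}\qquad\frac{q_t(v)}{q_c(v)}\ne\frac{q_t(v')}{q_c(v')}.
\end{equation}
The first relation holds because $(x,Z(x))$ has a density. The second holds because $\Lambda_t$ and $\Lambda_c$ are not proportional, so equality is a nontrivial polynomial condition on $(v,v')$.

Let $r_1,\dots,r_T$ be the rows of $I-J$, which are linearly independent. By \eqref{eq:F}, row $t$ of $F(x,u)^{-1}$ is
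\[
\frac1{q_t(u)}\Big\{r_t-\sum_{c:\,t\to c}J_{ct}\frac{q_t(u)}{q_c(u)}\,r_c\Big\}.
\]
By \eqref{eq:generic}, the rows for $u=v$ and $u=v'$ are proportional if and only if $t$ is a sink. So $\|b_t(v)-b_t(v')\|$ tends to zero for sinks, and to a positive limit for other nodes. For large $n$, the algorithm therefore selects a sink $t$.

For this node, $b_t(v)=r_t+O(n^{-2/5})$. The nonzero off-diagonal entries of $r_t$ are exactly those of the parents of $t$. Since $n^{-2/5}=o(n^{-1/3})$, thresholding eventually recovers $\Pa(t)$.

Deleting a sink leaves a model that satisfies the same hypotheses, and whose matrix $\hat F_n$ is the corresponding submatrix. Only finitely many sets $A$ can arise. So every step is correct for all large $n$. \qed

\end{document}
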